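\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Spectrally Initialized Gradient Descent for Blind Super-resolution
Can Need $sr\kappa^2$ Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

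\begin{document}
\maketitle

\begin{abstract}
The guarantee for projected gradient descent on the vectorized Hankel lift
(PGD-VHL) contains the square of the condition number $\kappa$, which the convex
guarantee does not. We show that this factor is necessary, even for one fixed
signal. For an explicit distribution of $s$-dimensional subspaces that meets the
standard assumptions, we construct $r$ equispaced sources on which the method,
run in exact arithmetic with any step sizes, stays away from the target forever
with probability at least $1/10$ unless $n\gtrsim\mu_0sr\kappa^2$. Here $r\ge4$
is even and the number $n$ of samples is a multiple of $2r$. The cause is a sign
pattern that the initialization cannot determine and the iteration cannot
change. A weaker probability bound holds for plain DFT subspaces. We also show
that the error estimate in the existing guarantee requires its full sample size
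$\mu_0^2s^2r^2\kappa^2$, up to one logarithm, for every initialization computed
from the back-projected data alone.
\end{abstract}

\section{Introduction}

In blind super-resolution, $r$ point sources must be recovered from $n$
low-frequency samples although their point spread functions are unknown. When
these functions lie in a known random subspace of dimension $s$, the task
becomes the recovery of a matrix whose vectorized Hankel lift has rank $r$.
Nuclear norm minimization (VHL) solves it from
$n\gtrsim\mu_0\mu_1sr\log^4(sn)$ samples \cite{vhl}, where $\mu_0$ and $\mu_1$
are incoherence parameters. The condition number $\kappa$ of the lifted matrix
plays no role there.

Mao and Chen \cite{mc1,mc2} proposed the faster non-convex method PGD-VHL, with
a guarantee at
\begin{equation}\label{eq:known}
n\gtrsim\mu_0^2\mu_1s^2r^2\kappa^2\log^2(sn),
\end{equation}
and attributed the excess in $s$ and $r$ to their analysis. Li, Cui and Zhang
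\cite{lcz} obtained the same bound for scaled gradient descent, and one with
$\kappa^3$ for plain gradient descent. In related models the extra factor $r$
has since been removed while $\kappa^2$ has remained \cite{sz,wu}. St\"oger and
Zhu \cite{sz} ask, for positive semidefinite matrix sensing, whether it is
needed. The closest lower bound we know is due to Cai, Lu and You \cite{cly}.
They show that the spectral estimator in matrix completion needs the factor
$\kappa^2$ to enter the neighborhood used by their local analysis. Such a bound
leaves open whether the iteration recovers from its poor start. Counterexamples
such as \cite{zjsl} do concern the iteration, but use specially built
deterministic measurements.

In this paper we prove a lower bound for the iteration itself, with a fixed
signal and random measurements. Under the assumptions of \cite{mc1,mc2}, the
exponent of $\kappa$ in \eqref{eq:known} cannot be lowered, so PGD-VHL does not
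match the sample complexity of VHL. The same holds for both methods of
\cite{lcz}. The examples use particular subspace distributions and assume exact
arithmetic. We further show that the estimate proved in \cite{mc2} cannot hold
much below \eqref{eq:known}, whatever is done with the back-projected data.

For our signals the lifted matrix splits into blocks, all but one of them real
symmetric. The factors of these blocks agree up to column signs, and gradient
steps preserve the signs. Le Cam's two-point method \cite{tsy} then shows that
the initialization often gets the signs wrong. Several ingredients have
precedents. A sign obstruction for gradient descent was found for deep linear
networks with identity initialization by Bartlett, Helmbold and Long
\cite{bhl}. The signature of a real Hankel matrix is a classical invariant in
systems theory \cite{bro}. Sums and differences of the two factors are used in
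\cite{yd}, and Dirac combs are the usual worst case for Fourier sampling
\cite{crt}.

Section~\ref{sec:alg} fixes the model and the class of algorithms.
Section~\ref{sec:main} states the lower bounds, Section~\ref{sec:proofs} proves
them, and Section~\ref{sec:conc} lists what remains open.

\section{Algorithm}\label{sec:alg}

\subsection{Problem formulation}

Indices start at zero. Sources with locations $\tau_k$, amplitudes $d_k$ and
point spread coefficients $h_k\in\C^s$ define the matrix
$X^\natural\in\C^{s\times n}$ with columns
\[
x_j^\natural=\sum_{k=0}^{r-1}d_kh_ke^{-2\pi\imath\tau_kj}.
\]
The subspace is described by known vectors $b_0,\dots,b_{n-1}\in\C^s$, and the
data are $y_j=b_j^Hx_j^\natural$. We write $y=\cA(X^\natural)$. The
\emph{back-projection} $\cA^*(y)$ has columns $y_jb_j$.

As in \cite{mc1}, let $n_1=n/2$ and $n_2=n_1+1$. The lift
$\cH(X)\in\C^{sn_1\times n_2}$ has the column $x_{k+l}$ of $X$ as its $(k,l)$
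block. Its pseudoinverse $\cH^\dagger$ averages the $w_j$ blocks with $k+l=j$.
Let $\cH(X^\natural)=U\Sigma V^H$ be the compact SVD, with singular values
$\sigma_1\ge\dots\ge\sigma_r>0$ and condition number $\sigma_1/\sigma_r$.

\begin{assumption}\label{as:inc}
Every block of $s$ rows of $U$ in the above partition, and every row of $V$, has
squared Frobenius norm at most $\mu_1r/n$.
\end{assumption}

The unknown is $M=(L;R)$, a stack of $L\in\C^{sn_1\times r}$ and
$R\in\C^{n_2\times r}$. The target is $M^\natural=(U\Sigma^{1/2};V\Sigma^{1/2})$,
and $\dist(M,M')=\min_O\|M-M'O\|_F$ over unitary $O$. We consider the objectives
\begin{equation}\label{eq:obj}
f(M)=\frac12\sum_j\gamma_j|y_j-b_j^Hx_j|^2
+\frac{\beta_1}{2}\|LR^H-\cH(X)\|_F^2
+\frac{\beta_2}{4}\|L^HL-R^HR\|_F^2,
\end{equation}
where $X=\cH^\dagger(LR^H)$ has columns $x_j$, and $\gamma_j>0$, $\beta_1>0$,
$\beta_2\ge0$. The choice $(\gamma_j,\beta_1,\beta_2)$ is $(1,1,\frac14)$ in
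\cite{mc1}, $(w_j,1,\frac14)$ in \cite{mc2}, and $(w_j,1,0)$ in \cite{lcz}.

\subsection{Projected gradient descent method}\label{sec:pgd}

The gradient of \eqref{eq:obj} is
\begin{equation}\label{eq:grad}
\nabla_Lf=\Gamma R+\beta_2L(L^HL-R^HR),\qquad
\nabla_Rf=\Gamma^HL+\beta_2R(R^HR-L^HL),
\end{equation}
where
\begin{equation}\label{eq:Gamma}
\Gamma=\beta_1LR^H+\cH(W),\qquad
We_j=\frac{\gamma_j}{w_j}b_jb_j^H(x_j-x_j^\natural)-\beta_1x_j .
\end{equation}
For $\rho\in(0,\infty]$, the projection $\cP_\rho$ shrinks to norm $\rho$ each
block of $s$ rows of $L$, and each row of $R$, whose Frobenius norm exceeds
$\rho$. Let $\widehat U\widehat\Sigma\widehat V^H$ be a rank-$r$ truncated SVD of
$\cH\cA^*(y)$. The iteration is
\begin{equation}\label{eq:iter}
M_0=\cP_\rho\big(\widehat U\widehat\Sigma^{1/2};\widehat V\widehat\Sigma^{1/2}\big),
\qquad M_{t+1}=\cP_\rho(M_t-\eta_tD_t).
\end{equation}
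Here $D_t$ is either $\nabla f$ or the scaled gradient
$\big(\nabla_Lf\,(R^HR)^{-1};\nabla_Rf\,(L^HL)^{-1}\big)$, evaluated at $M_t$.
The real parameters $\eta_t,\rho,\gamma_j,\beta_1,\beta_2$ may be chosen
adaptively, even with knowledge of $X^\natural$. Thus \eqref{eq:iter} includes
both versions of PGD-VHL, with or without line search, and the methods VGD-VHL
and ScalGD-VHL of \cite{lcz}.

\begin{definition}
Given $\{b_j\}$ and $X^\natural$, the iteration is \emph{trapped} if
\begin{equation}\label{eq:trap}
\|L_tR_t^H-\cH(X^\natural)\|_F^2\ge\Big(\frac r2-1\Big)\sigma_r^2
\quad\text{and}\quad
\dist^2(M_t,M^\natural)\ge(r-2)\sigma_r
\end{equation}
for every choice of the truncated SVD, the directions and the parameters, and
every $t\ge0$ for which $M_t$ is defined.
\end{definition}

\section{Main results}\label{sec:main}

We work in the random subspace model of \cite{mc1,mc2}.

\begin{assumption}\label{as:sub}
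The $b_j$ are independent copies of a vector $b\sim F$ with $\EE\,bb^H=I_s$ and
$\|b\|_\infty^2\le\mu_0$.
\end{assumption}

Under Assumptions \ref{as:inc} and \ref{as:sub}, the guarantee
\cite[Theorem 4.1]{mc2} for PGD-VHL with small steps reads as follows. If
$0<\varepsilon\le1/3$, $\mu\ge\mu_1$ and
$n\ge c_0\varepsilon^{-2}\mu_0^2\mu s^2r^2\kappa^2\log^2(sn)$, then with
probability at least $1-c_1(sn)^{-c_2}$,
\begin{equation}\label{eq:mc}
\dist^2(M_t,M^\natural)\le\Big(1-\frac{\eta\sigma_r}{72}\Big)^t\,
\frac{\varepsilon^2\sigma_r}{\mu_0s}\qquad(t\ge0).
\end{equation}

Let $\phi_0,\dots,\phi_{s-1}$ be the rows of the $s\times s$ DFT matrix, written
as vectors with unimodular entries. For $s\ge2$ we use three distributions,
each of which satisfies Assumption~\ref{as:sub} (Lemma~\ref{lem:ens}).
\begin{itemize}
\item $F_{\rm dft}$: $b=\phi_k$ with $k$ uniform. Here $\mu_0=1$. This is one of
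the two examples given in \cite{mc1}.
\item $F_{\rm gain}$: $b=(e^\Theta/\EE e^\Theta)^{1/2}\phi_k$ with $k$ uniform,
where $\Theta$ is independent of $k$ and has density $\cos^2(\pi t/2)$ on
$[-1,1]$. Here we set $\mu_0=3$.
\item $F_{\mu_0}$, for any $\mu_0\ge4$: with probability $1/\mu_0$,
$b=\sqrt{\mu_0(s-1)/s}\,\phi_k$ with $k$ uniform in $\{1,\dots,s-1\}$.
Otherwise $b=\sqrt{\mu_0\Lambda}\,\phi_0$, where
$\Lambda\sim\mathrm{Beta}(\alpha,3)$ and $\alpha=3/((\mu_0-1)s-1)$.
\end{itemize}

From now on
\begin{equation}\label{eq:standing}
r\ge4\text{ is even},\qquad m=n/r\ge4\text{ is an even integer},\qquad\kappa\ge10 .
\end{equation}
We call a signal \emph{regular} if its sources lie at $\tau_k=k/r$, share one
point spread function, and satisfy Assumption~\ref{as:inc} with $\mu_1=2$. All
signals below are fixed before the $b_j$ are drawn. The letter $C$ denotes an
absolute constant.

\begin{theorem}\label{thm:main}
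Assume \eqref{eq:standing} and $s\ge2$. If $F=F_{\mu_0}$, there is a regular
signal with condition number $\kappa$ for which
\[
\PP(\text{trapped})\ge\frac18\exp\Big(-\frac{180\,n}{\mu_0sr\kappa^2}\Big).
\]
If $F=F_{\rm gain}$, there is such a signal with
$\PP(\text{trapped})\ge\frac1{12s^2}\exp\big(-\frac{90\,n}{sr\kappa^2}\big)$.
\end{theorem}

\begin{remark}
Under $F_{\mu_0}$ the failure probability exceeds $1/10$ whenever
$n\le\mu_0sr\kappa^2/1000$. A failure probability of $c_1(sn)^{-c_2}$ requires,
for large $n$,
\[
n\gtrsim\mu_0sr\kappa^2\log(sn).
\]
So for fixed $\mu_0$, $s$ and $r$, the worst-case sample complexity of the
method of \cite{mc2} is $\kappa^2$ up to logarithmic factors. The bound for VHL
does not depend on $\kappa$. (The lower bound on $\|b_j\|_2$ assumed in
\cite{vhl} is no obstacle. The constraints of VHL are unchanged when $\Lambda$
or $e^\Theta$ is replaced by its mean.)
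\end{remark}

The next theorem dispenses with random gains, at the cost of a factor
polynomial in $n/r$.

\begin{theorem}\label{thm:dft}
Assume \eqref{eq:standing}. Let either $F=F_{\rm dft}$ with $s\ge2$ and $p=1/s$,
or let $s=1$ and $b=p^{-1/2}\,\mathrm{Bernoulli}(p)$ with $p\le1/2$. If
$pn\ge Cr\log(n/r)$, there is a regular signal with condition number $\kappa$
for which
\[
\PP(\text{trapped})\ge\Big(\frac rn\Big)^{C}
\exp\Big(-\frac{25\,pn}{r\kappa^2}\Big).
\]
\end{theorem}

\begin{remark}
Take $F_{\rm dft}$ with $s$ fixed, $r\to\infty$, $\kappa=\log^2n$, and the convex
sample size $n\asymp sr\log^4(sn)$. The failure probability is then at least an
inverse power of $\log n$, so no guarantee with probability $1-c_1(sn)^{-c_2}$
is possible there. The case $s=1$ is spectral compressed sensing. It covers the
projected gradient method of \cite{cww}, run with Bernoulli sampling and our
matrix shape.
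\end{remark}

Theorems \ref{thm:main} and \ref{thm:dft} concern convergence of any kind. The
particular estimate \eqref{eq:mc} needs more samples, already at $t=0$.

\begin{theorem}\label{thm:basin}
Assume \eqref{eq:standing}, $s\ge2$ and $0<\varepsilon\le1/3$, and let $F$ be
$F_{\mu_0}$ or $F_{\rm gain}$. There are two regular signals, with condition
numbers in $[\kappa/3,2\kappa]$, with the following property. If $M_0$ is any
measurable function of $\cA^*(y)$, then for at least one of them
\[
\PP\Big(\dist^2(M_0,M^\natural)>\frac{\varepsilon^2\sigma_r}{\mu_0s}\Big)
\ge\frac14\exp\Big(-\frac{C\varepsilon^2n}{\mu_0^2s^2r^2\kappa^2}\Big).
\]
\end{theorem}

\begin{remark}
Hence \eqref{eq:mc}, with its stated probability, forces
$n\gtrsim\varepsilon^{-2}\mu_0^2s^2r^2\kappa^2\log(sn)$ for large $n$. For
bounded $\mu$ this is the sample size of \cite{mc1,mc2} up to one logarithm. A
guarantee linear in $s$ or $r$ must therefore weaken \eqref{eq:mc}, or use more
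than $\cA^*(y)$ in the initialization.
\end{remark}

\begin{remark}
The final averaging step $X=\cH^\dagger(LR^H)$ does not repair a trapped run.
Suppose that a limit point $M$ is stationary for $f$ on the range of $\cP_\rho$
and gives $X=X^\natural$. Since $0$ is feasible,
\[
0\ge\mathrm{Re}\langle\nabla f(M),M\rangle
=2\beta_1\|LR^H-\cH(X^\natural)\|_F^2+\beta_2\|L^HL-R^HR\|_F^2,
\]
which contradicts \eqref{eq:trap}.
\end{remark}

\section{Proofs}\label{sec:proofs}

Put $h=\phi_0/\sqrt s$, with $h=1$ if $s=1$. Under each distribution above, $b_j$
is parallel or orthogonal to $h$. Therefore
\begin{equation}\label{eq:align}
b_jb_j^Hh=\xi_jh,\qquad\xi_j=|b_j^Hh|^2 .
\end{equation}

\subsection{The signals}

Let $q=r/2\ge2$, so that $n_1=qm$. Put $j_i=q-1+qi$ for $0\le i<2m$. For
$z\in\R^{2m}$ define
\[
\cE(z)=h\sum_iz_ie_{j_i}^T,\qquad
T(z)=(z_{k+l})_{0\le k,l<m},\qquad
T_+(z)=(z_{k+l})_{0\le k<m,\ 0\le l\le m}.
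\]
Thus $T(z)$ is real symmetric, and $T_+(z)$ has one more column.

For $0\le\nu<q$, let $P_\nu$ have the columns $e_{q-1-\nu+qk}\otimes h$ with
$0\le k<m$. Let $Q_\nu$ have the columns $e_{\nu+ql}\in\R^{n_2}$, where
$0\le l<m$ if $\nu\ge1$ and $0\le l\le m$ if $\nu=0$. The $P_\nu$ are isometries
with mutually orthogonal ranges, and so are the $Q_\nu$. A block row index and a
column index add up to some $j_i$ exactly when they belong to the same $\nu$,
and then $i=k+l$. Hence
\begin{equation}\label{eq:blocks}
\cH(\cE(z))=P_0T_+(z)Q_0^H+\sum_{\nu=1}^{q-1}P_\nu T(z)Q_\nu^H .
\end{equation}

For $K\ge8$ and real $\omega$ with $1\le|\omega|\le2$, our signals are
\[
X^\omega=\cE(z^\omega),\qquad z^\omega_i=K+\omega(-1)^i .
\]

\begin{lemma}\label{lem:sig}
The signal $X^\omega$ is regular. The $q-1$ smallest of the $r$ nonzero singular
values of $\cH(X^\omega)$ equal $|\omega|m$, and $Km\le\sigma_1\le\frac54Km$.
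For some $K\in[\frac45\kappa,\kappa]$, both $X^1$ and $X^{-1}$ have condition
number $\kappa$.
\end{lemma}

\begin{proof}
The columns of $X^\omega$ are $h$ times an $r$-periodic sequence. Its nonzero
values in one period are $K+\omega$ at $q-1$ and $K-\omega$ at $2q-1$. Its
Fourier coefficient at frequency $k/r$ has modulus $2K/r$ for even $k$ and
$2|\omega|/r$ for odd $k$. So there are $r$ sources at the required locations.

Let $\one\in\R^m$ be the all-ones vector and $v=((-1)^k)_{k<m}$. They are
orthogonal because $m$ is even, and
\[
T(z^\omega)=K\one\one^T+\omega vv^T,\qquad
T_+(z^\omega)=[\,T(z^\omega),\ K\one+\omega v\,].
\]
The nonzero eigenvalues of $T(z^\omega)$ are $Km$ and $\omega m$. In the basis
$\one/\sqrt m,\ v/\sqrt m$, the nonzero part of $T_+T_+^T$ is
\[
m^2\diag(K^2,\omega^2)+m(K,\omega)^T(K,\omega).
\]
Its eigenvalues depend on $\omega$ only through $\omega^2$. They are at least
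$K^2m^2$ and $\omega^2m^2$ respectively, and at most $\frac32K^2m^2$. With
\eqref{eq:blocks} this gives the singular values. The last claim follows by
continuity in $K$.

The row and column spaces of each block are spanned by the indicators of the
even and of the odd indices. Each of these sets has at least $m/2$ elements. The
squared norms in Assumption~\ref{as:inc} are therefore at most $2/m=2r/n$.
\end{proof}

We fix this $K$ from now on. By \eqref{eq:align}, if $X^\natural=X^\omega$, then
\begin{equation}\label{eq:zeta}
\cA^*(y)=\cE(\zeta),\qquad\zeta_i=\xi_{j_i}z_i^\omega .
\end{equation}

\subsection{An invariant subspace}

For $S=\diag(\pm1,\pm1)$, let $\cV_S$ be the real linear space of all $M=(L;R)$
with
\[
L=[P_0Y_0,\dots,P_{q-1}Y_{q-1}],\qquad R=[Q_0Z_0,\dots,Q_{q-1}Z_{q-1}],
\]
where the $Y_\nu$ and $Z_\nu$ are real with two columns, and
\[
Y_\nu=Z_\nu S\qquad(1\le\nu<q).
\]

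\begin{lemma}\label{lem:inv}
Suppose that \eqref{eq:align} holds and $X^\natural=\cE(z)$ with $z$ real. For
every $S$ and every unitary $O\in\C^{r\times r}$, the set $\cV_SO$ is preserved
by $\cP_\rho$ and by every step of \eqref{eq:iter}.
\end{lemma}

\begin{proof}
All these maps commute with $M\mapsto MO$, so we may take $O=I$. Let
$M\in\cV_S$. Then $LR^H=\sum_\nu P_\nu Y_\nu Z_\nu^TQ_\nu^H$, and averaging gives
$\cH^\dagger(LR^H)=\cE(z')$ with $z'$ real. By \eqref{eq:Gamma} and
\eqref{eq:align}, $W=\cE(z'')$ with $z''$ real. So \eqref{eq:blocks} gives
$\Gamma=\sum_\nu P_\nu\Gamma_\nu Q_\nu^H$ with real $\Gamma_\nu$. For $\nu\ge1$,
\[
\Gamma_\nu=\beta_1Z_\nu SZ_\nu^T+T(z'')
\]
is symmetric.

The matrices $L^HL$ and $R^HR$ are real and block diagonal. Hence the gradient
and the scaled gradient have the same real block form as $M$. Fix $\nu\ge1$ and
put $G=Z_\nu^TZ_\nu$, so that $Y_\nu^TY_\nu=SGS$. By \eqref{eq:grad}, the two
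blocks of the gradient are
\[
D_Y=\Gamma_\nu Z_\nu+\beta_2Z_\nu(GS-SG),\qquad
D_Z=\Gamma_\nu Z_\nu S+\beta_2Z_\nu(G-SGS).
\]
Thus $D_Y=D_ZS$. The blocks of the scaled gradient obey the same relation,
because $D_Z(SGS)^{-1}S=D_YG^{-1}$. Both directions therefore lie in $\cV_S$.

Finally, $\cP_\rho$ multiplies each row of $Y_\nu$ and of $Z_\nu$ by a real factor
that depends only on the norm of that row. For $\nu\ge1$, corresponding rows of
$Y_\nu$ and $Z_\nu$ have equal norms and receive the same factor.
\end{proof}

Say that $\zeta$ \emph{has a gap} if
\begin{equation}\label{eq:gap}
\sigma_2(T(\zeta))>\sigma_3(T_+(\zeta)),
\end{equation}
where $\sigma_i(\cdot)$ is the $i$-th largest singular value. Since
$\sigma_i(T_+)\ge\sigma_i(T)$, the two eigenvalues $\lambda_1,\lambda_2$ of
$T(\zeta)$ of largest modulus are then nonzero and well defined as a pair. Let
$N(\zeta)$ count how many of them are positive.

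\begin{lemma}\label{lem:trap}
Let $X^\natural=X^\omega$, and suppose that $\zeta$ in \eqref{eq:zeta} has a gap.
The iteration is trapped if $\omega=1$ and $N(\zeta)\le1$, and also if
$\omega=-1$ and $N(\zeta)=2$.
\end{lemma}

\begin{proof}
By \eqref{eq:blocks} and \eqref{eq:gap}, the $r$ largest singular values of
$\cH\cA^*(y)$ are the top two of each block, and they strictly exceed all
others. So the best rank-$r$ approximation is unique and truncates each block to
rank two.

Let $u_1,u_2$ be real orthonormal eigenvectors for $\lambda_1,\lambda_2$, and let
$S$ hold the signs of these eigenvalues. For $\nu\ge1$ take
\[
Z_\nu=[\,|\lambda_1|^{1/2}u_1,\ |\lambda_2|^{1/2}u_2\,],\qquad Y_\nu=Z_\nu S,
\]
and for $\nu=0$ use a real SVD. This gives spectral factors in $\cV_S$. Any other
SVD of the same rank-$r$ matrix changes both factors by one unitary matrix $O$
on the right. By Lemma~\ref{lem:inv}, $M_t\in\cV_SO$ for all $t$. Both
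quantities in \eqref{eq:trap} are unchanged by $O$, so it suffices to prove
\eqref{eq:trap} for every $M\in\cV_S$. Recall that $\sigma_r=m$.

Fix $\nu\ge1$. If $\omega=1$ and $N\le1$, the second largest eigenvalue of
$Z_\nu SZ_\nu^T$ is at most $0$, while that of $T(z^1)$ is $m$. If $\omega=-1$
and $N=2$, then $Z_\nu SZ_\nu^T\succeq0$, while $T(z^{-1})$ has the eigenvalue
$-m$. In both cases Weyl's inequality gives
$\|Z_\nu SZ_\nu^T-T(z^\omega)\|\ge m$. Summing the squares over $\nu$ proves the
first bound in \eqref{eq:trap}.

For the second bound, let $\Pi_\pm M$ be the vertical stack of the matrices
$(P_\nu^HL\pm Q_\nu^HR)/\sqrt2$ over $\nu\ge1$. Each $\Pi_\pm$ is left
multiplication by a matrix of norm one. For $M\in\cV_S$, the nonzero part of
$\Pi_\pm M$ is block diagonal with blocks $Z_\nu(S\pm I)/\sqrt2$. Up to a unitary
factor, $M^\natural$ lies in $\cV_{\diag(1,\omega)}$ with
$Z_\nu=[\sqrt K\one,\ v]$ for $\nu\ge1$.
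\begin{itemize}
\item If $\omega=1$ and $N\le1$, then $\Pi_+M$ has rank at most $q-1$, whereas
$\Pi_+M^\natural$ has $2(q-1)$ singular values of size at least $\sqrt{2m}$.
\item If $\omega=-1$ and $N=2$, then $\Pi_-M=0$, whereas $\Pi_-M^\natural$ has
$q-1$ singular values equal to $\sqrt{2m}$.
\end{itemize}
In both cases the Eckart--Young theorem yields
$\dist^2(M,M^\natural)\ge2m(q-1)=(r-2)\sigma_r$.
\end{proof}

\subsection{What the back-projection reveals}

Say that $F$ is \emph{$(p,J)$-smooth} if $\xi=|b^Hh|^2$ is positive with
probability $p$ and, given $\xi>0$, the variable $\log\xi$ has a density
$\psi^2$, where $\psi\ge0$ is absolutely continuous and $\int(\psi')^2\le J\le4$.

\begin{lemma}\label{lem:ens}
The distributions $F_{\rm dft}$, $F_{\rm gain}$ and $F_{\mu_0}$ satisfy
Assumption~\ref{as:sub}. Moreover, $F_{\rm gain}$ is $(1/s,\pi^2/4)$-smooth and
$F_{\mu_0}$ is $(1-1/\mu_0,\,4/(\mu_0s))$-smooth.
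\end{lemma}

\begin{proof}
We have $\sum_k\phi_k\phi_k^H=sI$, which gives isotropy for the first two
distributions. Also $e^\Theta/\EE e^\Theta\le e<3$. For $F_{\rm gain}$, the
function $\psi$ is a translate of $\cos(\pi t/2)1_{\{|t|\le1\}}$, so
$\int(\psi')^2=\pi^2/4$.

For $F_{\mu_0}$, the entrywise bound holds since $\Lambda\le1$. The first branch
contributes $I-hh^H$ to $\EE\,bb^H$. The second contributes
$(\mu_0-1)s\,\EE\Lambda\cdot hh^H=hh^H$, because $\EE\Lambda=\alpha/(\alpha+3)$.
Here $\psi$ is a translate of
\[
\Big(\frac{\alpha(\alpha+1)(\alpha+2)}2\Big)^{1/2}e^{\alpha t/2}(1-e^t)_+ ,
\]
and direct integration gives $\int(\psi')^2=\alpha(\alpha+2)/4$. Since
$\mu_0\ge4$ and $\mu_0s\ge8$, we have $\alpha\le24/(5\mu_0s)\le3/5$. The integral
is therefore at most $4/(\mu_0s)$.
\end{proof}

We use Le Cam's inequality \cite[Lemma 2.3]{tsy}. For two laws $\PP,\PP'$ and any
event $E$,
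\begin{equation}\label{eq:lecam}
\PP(E)+\PP'(E^c)\ge\tfrac12\,\mathrm{aff}(\PP,\PP')^2,\qquad
\mathrm{aff}(\PP,\PP')=\int\sqrt{d\PP\,d\PP'} .
\end{equation}
The affinity is multiplicative over independent coordinates.

\begin{lemma}\label{lem:aff}
Let $F$ be $(p,J)$-smooth, and let $a,a'>0$ satisfy
$|\log(a/a')|\le\delta\le1/2$. The laws of $a\xi$ and $a'\xi$ have affinity at
least $e^{-pJ\delta^2}$. Conditionally on $\xi>0$, their affinity is at least
$e^{-J\delta^2}$.
\end{lemma}

\begin{proof}
With $d=\log(a/a')$, the conditional affinity is
\[
\int\psi(t)\psi(t+d)\,dt=1-\tfrac12\|\psi-\psi(\cdot+d)\|_{L^2}^2
\ge1-\tfrac12J\delta^2 .
\]
Both laws have an atom of mass $1-p$ at zero, so the unconditional affinity is
at least $1-\frac12pJ\delta^2$. Now use $1-x\ge e^{-2x}$ on $[0,1/2]$.
\end{proof}

\begin{lemma}\label{lem:gap}
Let $F$ be $(p,J)$-smooth. Almost surely on the event
$\Omega=\{\xi_{j_{m-1}}>0,\ \xi_{j_m}>0\}$, the vector $\zeta$ has a gap.
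\end{lemma}

\begin{proof}
The matrix $T_+T_+^T$ is a positive semidefinite rank-one perturbation of $T^2$.
Interlacing gives $\sigma_2(T)\ge\sigma_3(T_+)$. It suffices to show that the two
matrices almost surely share no eigenvalue.

The resultant of their characteristic polynomials is a polynomial in $\zeta$.
Evaluate it at $\zeta_{m-1}=\zeta_m=1$, with all other entries zero. There
$T_+T_+^T$ is the $m\times m$ tridiagonal matrix with diagonal entries $2$ and
off-diagonal entries $1$, and $T^2=T_+T_+^T-e_0e_0^T$. Let $\chi_k$ be the
characteristic polynomial of this tridiagonal matrix in size $k$. The two
polynomials in question are $\chi_m$ and $\chi_m+\chi_{m-1}$. They have no common
root, since $\chi_k(x)=(x-2)\chi_{k-1}(x)-\chi_{k-2}(x)$ and $\chi_0=1$.

So the resultant is not identically zero on any coordinate subspace that
contains the coordinates $m-1$ and $m$. Given the support of $\zeta$, its nonzero
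entries have a joint density. The resultant is therefore almost surely nonzero
on $\Omega$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Let $F$ be $(p,J)$-smooth, so that $\PP(\Omega)=p^2$. Let $\PP_\pm$ be the law of
$\zeta$, given $\Omega$, when $X^\natural=X^{\pm1}$. Under both laws the
coordinates are independent. Since $K-1\ge0.7\kappa$,
\[
\Big|\log\frac{z_i^{1}}{z_i^{-1}}\Big|=\log\frac{K+1}{K-1}\le\frac2{K-1}
\le\frac3\kappa .
\]
Apply Lemma~\ref{lem:aff} to the two conditioned coordinates and to the $2m-2$
others. This gives $\mathrm{aff}(\PP_+,\PP_-)\ge\exp(-18J(1+pm)/\kappa^2)$. By
Lemma~\ref{lem:gap}, $\zeta$ has a gap almost surely under both laws. Then
\eqref{eq:lecam} gives
\[
\PP_+(N\le1)+\PP_-(N=2)\ge\tfrac12\exp\big(-36J(1+pm)/\kappa^2\big).
\]
By Lemma~\ref{lem:trap}, one of the two signals $X^{1},X^{-1}$ satisfies
\[
\PP(\text{trapped})\ge\frac{p^2}4\exp\Big(-\frac{36J(1+pm)}{\kappa^2}\Big).
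\]
For $F_{\mu_0}$, use $p\ge3/4$, $J=4/(\mu_0s)$ and $1+pm\le5m/4$. For
$F_{\rm gain}$, use $p=1/s$, $36J\le90$ and $e^{-90/\kappa^2}\ge1/3$. \qed

\subsection{Proof of Theorem \ref{thm:dft}}

In both cases $\xi_j$ equals $1/p$ with probability $p\le1/2$ and is zero
otherwise. Take $X^\natural=X^1$. We bias the sampling so that the weak
eigenvalue changes sign. Put
\[
\theta=\max\Big\{\frac2K,\ \sqrt{\frac{600\log m}{pm}}\Big\},
\]
which is at most $1/2$ when $pm\ge2400\log m$. Under a new law $\QQ$, let the
$\xi_{j_i}$ be independent, equal to $1/p$ with probability
$p(1-\theta(-1)^i)$ and to zero otherwise. Then
\[
\bar\zeta_i:=\EE_\QQ\zeta_i=(K-\theta)-(K\theta-1)(-1)^i .
\]
Put $\tau=mK\theta/5$. Both $K-\theta$ and $K\theta-1$ are at least $K\theta/2$.
So $T(\bar\zeta)$ has one eigenvalue at least $5\tau/2$, one at most $-5\tau/2$,
and all others zero. Also $T_+(\bar\zeta)$ has rank two.

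Let $E$ be the event $\|T_+(\zeta-\bar\zeta)\|<\tau$. On $E$, Weyl's inequalities
show that $T(\zeta)$ has one eigenvalue above $3\tau/2$ and one below
$-3\tau/2$, and that $\sigma_3(T_+(\zeta))<\tau$. Thus $\zeta$ has a gap and
$N(\zeta)=1$. By Lemma~\ref{lem:trap}, the iteration is trapped on $E$.

To bound $\QQ(E)$ we use the matrix Bernstein inequality
\cite[Theorem 1.6]{tro}. It states that independent centered $d_1\times d_2$
matrices $A_i$ with $\|A_i\|\le\varrho$, $\|\sum\EE A_iA_i^H\|\le\varsigma$ and
$\|\sum\EE A_i^HA_i\|\le\varsigma$ satisfy
\[
\Pr\Big(\Big\|\sum_iA_i\Big\|\ge\tau\Big)
\le(d_1+d_2)\exp\Big(-\frac{\tau^2/2}{\varsigma+\varrho\tau/3}\Big).
\]
Take $A_i=(\zeta_i-\bar\zeta_i)T_+(e_i)$. Each $T_+(e_i)$ has norm one, and
\[
\sum_iT_+(e_i)T_+(e_i)^T=(m+1)I,\qquad\sum_iT_+(e_i)^TT_+(e_i)=mI .
\]
Moreover $|\zeta_i-\bar\zeta_i|\le2K/p$ and
$\mathrm{Var}_\QQ\,\zeta_i\le3(K+1)^2/(2p)\le2K^2/p$. We may therefore take
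$\varrho=2K/p$ and $\varsigma=3K^2m/p$. Then
$\varsigma+\varrho\tau/3\le4K^2m/p$, and
\[
\QQ(E^c)\le(2m+1)e^{-pm\theta^2/200}\le(2m+1)m^{-3}<\tfrac12 .
\]

Finally, by the Cauchy--Schwarz inequality,
\[
\frac14\le\QQ(E)^2\le\PP(E)\,\EE_\PP\Big(\frac{d\QQ}{d\PP}\Big)^2
=\PP(E)\Big(1+\frac{p\theta^2}{1-p}\Big)^{2m}\le\PP(E)\,e^{4pm\theta^2}.
\]
Since $K\ge4\kappa/5$, we have $4pm\theta^2\le25pm/\kappa^2+2400\log m$. The
factor $1/4$ is at least $1/m$, and the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:basin}}

Put $\Delta=10\varepsilon/\sqrt{\mu_0sr}$, which is less than $1$ because
$\mu_0sr\ge24$. Consider $X^1$ and $X^{1+\Delta}$, with target factors
$M^\natural$ and $M^\flat$. By Lemma~\ref{lem:sig}, both signals are regular,
with condition numbers in $[\kappa/3,2\kappa]$ and $\sigma_r\le2m$.

The singular values of a target factor are $\sqrt{2\sigma_i}$. The last $q-1$ of
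them equal $\sqrt{2m}$ for $M^\natural$ and $\sqrt{2(1+\Delta)m}$ for $M^\flat$.
Mirsky's inequality for singular values gives
\[
\dist^2(M^\natural,M^\flat)\ge(r-2)m\big(\sqrt{1+\Delta}-1\big)^2
\ge\frac{rm\Delta^2}{12}>\frac{8\varepsilon^2m}{\mu_0s}.
\]
Each of the two target balls in the theorem has squared radius at most
$2\varepsilon^2m/(\mu_0s)$. As $\dist$ obeys the triangle inequality, the balls
are disjoint.

By \eqref{eq:zeta}, $M_0$ is a function of $\zeta$. For every $i$,
\[
\Big|\log\frac{z_i^{1+\Delta}}{z_i^1}\Big|\le\frac\Delta{K-2}
\le\frac{2\Delta}\kappa=:\delta\le\frac12 .
\]
Both distributions have $pJ\le8/(\mu_0s)$. By Lemma~\ref{lem:aff}, the squared
affinity of the two laws of $\zeta$ is at least
\[
e^{-4mpJ\delta^2}\ge\exp\Big(-\frac{C\varepsilon^2n}{\mu_0^2s^2r^2\kappa^2}\Big).
\]
Apply \eqref{eq:lecam} to the event that $M_0$ lies outside the first ball. On
the complementary event, $M_0$ lies outside the second ball. The two failure
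probabilities thus add up to at least half of the last display. \qed

\section{Conclusion}\label{sec:conc}

We have shown that the factor $\kappa^2$ in the sample complexity of PGD-VHL
belongs to the algorithm, and that its published error estimate needs the whole
of $\mu_0^2s^2r^2\kappa^2$. For convergence alone, our lower bound is linear in
$s$ and $r$, and we do not prove a matching upper bound. Our constant-probability
bound uses random gains. We do not obtain it for plain DFT subspaces, and the
argument does not apply to Rademacher subspaces. Finally, the trap is a proper
invariant subspace. The results therefore do not cover iterations perturbed by
noise or rounding, nor methods that recompute an SVD at each step, such as
\cite{zcg}.

\end{document}
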